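\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\Bin}{B_{\mathrm{in}}}
\newcommand{\Bout}{B_{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rf}{ref}
\DeclareMathOperator{\relu}{ReLU}

\title{Untrained Nonlinear Corrected Graph Convolutions Are Optimal for Multi-Class Node Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

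\begin{document}
\maketitle

\begin{abstract}
Removing the principal component from a graph convolution prevents oversmoothing when there are two classes. With more classes it is not enough, because repeated corrected convolution converges to a single eigenvector. We prove that a nonlinear activation repairs this without any training. We study deep networks with Gaussian weights, corrected convolutions and one rescaling per layer, on the general multi-class contextual stochastic block model with degree of order $\log n$ or larger. Given the model parameters and one labeled vertex per class, a linear classifier on the output attains the optimal error exponent and the Chernoff--Hellinger threshold for exact classification. After a short initial phase, this holds simultaneously at all depths up to an exponential in the width. With ReLU it holds for generic block models, even if the features are pure noise. With a steep $\tanh$ it holds for every block model whose classes can be told apart by color refinement from the features. The classes may be unbalanced, the connectivity matrix may be singular, and the feature distributions are essentially arbitrary. In contrast, the deep limit of the linear network can need $\Omega(L^3)$ times as many edges for $L$ classes. Our main tool is an entrywise perturbation bound for nonlinear message passing that is uniform over all depths and all bounded weights.
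\end{abstract}

\section{Introduction}

A graph convolution averages away noise in the node features, but many convolutions also average away the differences between classes. This effect is called oversmoothing \cite{LHW18,OS20,WCWJ23}. Wang, Baranwal and Fountoulakis \cite{WBF24} analyzed a simple remedy, the corrected convolution
\[
\tilde A=\frac1dA-\frac1n\one\one^\top ,
\]
where $A$ is the adjacency matrix and $d$ is the average degree. They showed that on the two-class contextual stochastic block model (CSBM), the error bound for $\tilde A^kX$ improves with $k$ and then stays put.

The reason is that $\tilde A^k$ converges, after rescaling, to the projection on one informative eigenvector. One eigenvector describes two classes well and many classes badly. Indeed, in the multi-class experiments of \cite{WBF24} on real graphs, accuracy still declines with depth. That paper ends with three open settings: unbalanced classes, features with several centers per class, and feature clusters that differ from the graph clusters. It suggests that they will require richer architectures and activation functions.

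We show that putting back the ordinary nonlinearity is enough, even if the weights are random and never trained. The network is
\begin{equation}\label{eq:net}
F_k=\frac1{\sqrt m}\,\phi\big(H_kW_k+\one\beta_k^\top\big),\qquad H_{k+1}=s_k\,\tilde AF_k,\qquad H_0=X .
\end{equation}
Here $m$ is the width, $\phi$ acts entrywise, and the scalar $s_k>0$ gives the rows of $H_{k+1}$ mean squared norm one. On a regular graph, this is a graph convolutional network with PairNorm \cite{ZA20}.

The intuition is as follows. The convolution shrinks each class to a small cloud, and it also pushes the centers of the clouds toward a line. The activation undoes the second effect, because random nonlinear features of distinct points are linearly independent. So the next convolution adds up linearly independent code words, one for each class. From this sum, a linear map can read off how many neighbors a vertex has in each class. These counts are all that the graph would say about the vertex if every other label were revealed.

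\subsection{Our Contributions}

To our knowledge, we give the first proof that a deep untrained nonlinear graph network attains the information-theoretic limit of multi-class node classification. Let the edge probabilities be $B_{ab}\,t/n$ with $t\ge\log n$, and let $I$ be the Chernoff--Hellinger divergence of the model.
\begin{itemize}
\item A linear classifier on the output of \eqref{eq:net} makes at most $ne^{-(I-o(1))t}$ errors. For $t=\log n$ this exponent is optimal, and there are no errors when $I>1$. With ReLU, this holds for generic models from depth $10\log n/\log\log n$ on, and the features need not carry any signal. With a steep $\tanh$, it holds from a constant depth on, under an identifiability condition that allows all three open settings of \cite{WBF24}. In both cases it persists for $e^{\Omega(m)}$ layers (Theorem~\ref{thm:main}).
\item In every deep network of the form \eqref{eq:net} with bounded layers and polylogarithmic width, trained or not, the representation of \emph{every} vertex is within $o(1)$ of one affine function of its neighbor counts (Theorem~\ref{thm:entry}).
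\item The activation is essential. Already for nearly balanced planted partitions with $L$ classes, the limit of the linear corrected convolution needs $\Omega(L^3)$ times as many edges for exact classification (Theorem~\ref{thm:linear}).
\end{itemize}

\section{Literature review}

The CSBM is due to Deshpande et al.\ \cite{DSMM18}. Shallow graph convolutions on it were analyzed in \cite{BFJ21,BFJ23}. The exact classification theorem of \cite{WBF24} concerns a linear network, two balanced classes, degree at least $\log^3n$ and depth $O(\log n)$. For several balanced classes, that paper proves partial classification up to depth $O(\sqrt d)$. Chen, Li, Qin and Hou \cite{CLQH26} extend both results to the normalized corrected matrix, with degree $\log^{4+\eps}n$ for exact classification. They list sharper densities and nonlinear layers as open. Wang and Wang \cite{WW24} reach the two-class threshold with tuned or trained shallow networks. Baranwal \cite{B26} studies the value of depth at bounded degree.

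Several works ask whether deep random networks collapse. Daneshmand et al.\ \cite{DKBHL20} prove that batch normalization preserves rank in linear networks. Scholkemper et al.\ \cite{SWJS25} obtain related results for graph networks, mainly in the linearized case. Closest to us in spirit are two papers that use methods from physics. Kawamoto, Tsubaki and Obuchi \cite{KTO18} give a mean-field theory of community detection by untrained networks. Epping et al.\ \cite{ERHS24} find that infinitely wide sigmoidal networks stop oversmoothing when the weight variance is large, and observe numerically that they remain informative on the CSBM. Our use of a steep $\tanh$ follows their idea. Neither paper proves a recovery guarantee.

The threshold for exact recovery in general block models was found by Abbe and Sandon \cite{AS15}, and the optimal number of errors by Yun and Proutiere \cite{YP16}. Their algorithms first cluster roughly and then test each vertex on its estimated neighbor counts. Our classifier uses the same test. What we add is that a random network computes the counts.

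On the technical side, we build on the leave-one-out method, which was used for eigenvectors in \cite{AFWZ20} and for approximate message passing in \cite{BHX23}. Section~\ref{sec:exact} explains how we change it to handle unbounded depth. The link between message passing and color refinement comes from \cite{Mor19,XHLJ19}. Bounding the least eigenvalue of a kernel through high entrywise powers is a known device; see \cite{NMM21}.

\section{Preliminaries and Model Description}

We write $Y(u)$ for row $u$ of a matrix $Y$, and $\norm\cdot$ for the Euclidean and operator norms. If $Y$ has $n$ rows, then $\norm Y_n=\norm Y_F/\sqrt n$. Inequalities between vectors are entrywise. ``With high probability'' means with probability $1-o(1)$ as $n\to\infty$. The positive constants $c,C$ may depend on all fixed parameters, but never on $n$, the density, the width or the depth. Throughout,
\[
\delta=(\log n)^{-1/2},\qquad \eta=(\log\log n)^{-1/2},\qquad T=\lceil 4\log n/\log\log n\rceil .
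\]

\subsection{Contextual Stochastic Block Model}

Fix $L\ge2$, a positive probability vector $w\in\R^L$, and a symmetric $L\times L$ matrix $B$ with positive entries and distinct rows. The vertices form classes $\cC_1,\dots,\cC_L$ of sizes $n_a=w_an+O(n^{2/3})$, and $\ell(u)$ is the class of $u$. Each pair $u,v$ is an edge independently with probability $B_{\ell(u)\ell(v)}t/n$, where $\log n\le t\le n/\max B_{ab}$. The feature matrix $X$ has a fixed number $m_0$ of columns and is independent of the edges.

The \emph{profile} of $u$ is the row vector $N(u)$ whose entry $N_b(u)$ is the number of neighbors of $u$ in $\cC_b$. For $u\in\cC_a$ its mean is close to $t\mu_a$, where $\mu_{ab}=w_bB_{ab}$. The Chernoff--Hellinger divergence \cite{AS15} is
\begin{equation}\label{eq:CH}
I=\min_{a\ne a'}\ \max_{0\le\theta\le1}\ \sum_b\Big((1-\theta)\mu_{ab}+\theta\mu_{a'b}-\mu_{ab}^{1-\theta}\mu_{a'b}^{\theta}\Big).
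\end{equation}

For a partition $\pi$ of $[L]$, let $\rf(\pi)$ be the partition in which $a$ and $a'$ share a block when
\[
\sum_{b\in J}\mu_{ab}=\sum_{b\in J}\mu_{a'b}\qquad\text{for every block $J$ of $\pi$.}
\]
This is a step of color refinement in which a class forgets its own color. We call the partition into singletons \emph{discrete} and the one-block partition \emph{trivial}. The discrete partition is fixed by $\rf$, since the rows of $B$ are distinct. We use two conditions.
\begin{itemize}
\item The model is \textbf{rigid} if, for every $\pi$, the iterates $\rf^j(\pi)$ are eventually all discrete or eventually all trivial.
\item Suppose the features of class $a$ have law $\nu_a$. Let $\pi_1$ be the partition that puts $a$ and $a'$ together when $\sum_b\mu_{ab}\nu_b=\sum_b\mu_{a'b}\nu_b$. The model is \textbf{resolvable} if $\rf^j(\pi_1)$ is discrete for some $j\ge0$.
\end{itemize}

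\subsection{The Network and the Classifier}

In \eqref{eq:net}, $W_0$ is $m_0\times m$, the other $W_k$ are $m\times m$, and $s_k=1/\norm{\tilde AF_k}_n$. If $\tilde AF_k=0$, we set $s_k=\infty$ and $H_{k+1}=0$. The network is \emph{untrained} if the entries of all $W_k$ and $\beta_k$ are independent standard Gaussians, independent of the data. Layer $k$ is \emph{$\Lambda$-bounded} if $\norm{W_k},\norm{\beta_k}\le\Lambda\sqrt m$ and $s_k\le\Lambda$.

The classifier receives one uniformly random vertex $u_a$ from each class. Let $\Phi_k$ be the $L\times m$ matrix with rows $F_k(u_a)$, and let $\Phi_k^+$ be its pseudoinverse. The \emph{classifier at layer $k$} computes
\begin{equation}\label{eq:readout}
\begin{gathered}
\hat N(u)=d\Big(\frac{H_{k+1}(u)}{s_k}+\frac1n\one^\top F_k\Big)\Phi_k^+,\\
\hat\ell(u)=\arg\max_a\sum_b\big(\hat N_b(u)\log\mu_{ab}-t\mu_{ab}\big).
\end{gathered}
\end{equation}
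It maximizes $L$ affine functions of $H_{k+1}(u)$, with ties broken in a fixed order. We call any such rule a \emph{linear classifier}.

\section{Results and Interpretation}

\begin{theorem}\label{thm:main}
Fix an integer $\kappa\ge1$, and consider an untrained network in one of the following two cases.
\begin{itemize}
\item[(A)] The model is rigid and $\phi=\relu$. The features are $X(u)=x_u+g_u$, where the $x_u$ are arbitrary vectors of norm $O(1)$ and the $g_u$ are independent $\mathcal N(0,\sigma^2I_{m_0})$ with $\sigma>0$ fixed. Put $k_0=10\log n/\log\log n$.
\item[(B)] The features are independent, with fixed class laws $\nu_a$ of finite variance, and the model is resolvable. The activation is $\phi(z)=\tanh(\omega z)$ for a sufficiently large constant $\omega$. Let $k_0$ be a sufficiently large constant.
\end{itemize}
There are constants $c,m_*>0$ such that for all $m_*\le m\le\log^\kappa n$ and all $K$, the following holds with probability at least $1-o(1)-Ke^{-cm}$. There is one set of at most
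\[
n\,e^{-(I-o(1))t}
\]
vertices outside which the classifier \eqref{eq:readout} is correct at every layer $k_0\le k<K$. In particular, if $\liminf It/\log n>1$, then all vertices are classified correctly at all these layers.
\end{theorem}

For $t=\log n$ the exponent cannot be improved. Suppose the labels are drawn independently from $w$, and no two feature laws are mutually singular. Then a rule that is told all the other labels still errs on a given vertex with probability at least $n^{-I-o(1)}$ (Lemma~\ref{lem:lower}). Without informative features, exact recovery is impossible when $I<1$ \cite{AS15}. So training the weights could not improve the exponent.

The width may be very small. A width of $C\log\log n$ covers $\log^2n$ layers, and a width of $\log^2n$ covers more than polynomially many. In case (A) we may take all $x_u=0$, so the network finds the classes starting from noise. We also do not assume that $B$ is invertible. The network recovers all $L$ entries of the profile even when the expected adjacency matrix has only two non-negligible eigenvalues.

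The next theorem is the main ingredient. It does not need random weights. Write $\bar Y$ for the matrix whose $L$ rows are the class averages of the rows of $Y$. Let
\[
\xi(u)=\frac1t\,\big\lVert N(u)-\big(n_bB_{\ell(u)b}\,t/n\big)_{b\in[L]}\big\rVert
\]
measure how unusual the profile of $u$ is.

\begin{theorem}\label{thm:entry}
Fix $\Lambda$, an integer $\kappa\ge1$ and a Lipschitz function $\phi$ with $\phi(0)=0$. Let $m\le\log^\kappa n$. With high probability, the graph has the following property. For every input, every choice of weights, and every $k>T$ such that layers $k-T,\dots,k$ are $\Lambda$-bounded, all vertices $u$ satisfy
\begin{align}
\frac1d\sum_{v\sim u}\big\lVert F_k(v)-\bar F_k(\ell(v))\big\rVert&\le C\eta,\label{eq:nbr}\\
\big\lVert F_k(u)-\bar F_k(\ell(u))\big\rVert&\le C(\xi(u)+\eta).\label{eq:self}
\end{align}
Suppose in addition that $\phi$ is bounded, and that the input is independent of the edges and has $\norm X_n\le\sqrt n$. Then with high probability the same bounds also hold for all weights and all $2\kappa+5\le k\le T$ such that layers $0,\dots,k$ are $\Lambda$-bounded.
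\end{theorem}

By \eqref{eq:nbr}, every vertex satisfies
\[
H_{k+1}(u)=s_k\Big(\frac1dN(u)\bar F_k-\frac1n\one^\top F_k\Big)+o(1).
\]
When $t=\log n$, polynomially many vertices have $\xi(u)\ge c$, and they need not be close to their class means. The theorem describes these vertices too, and they are the ones that determine the threshold.

Our last result shows what is lost without the activation.

\begin{theorem}\label{thm:linear}
Let $t=\log n$ and $L\ge3$, and let the $w_a$ be distinct numbers in $[0.9/L,1.1/L]$. Let $B$ have diagonal entries $\Bin$ and off-diagonal entries $\Bout$, where
\[
\Bout\ge L,\qquad 0<\Bin-\Bout\le L^2\sqrt{\Bout}/25 .
\]
Let $X$ be as in case (A). With high probability, $\tilde A^kX/\norm{\tilde A^kX}_n$ converges as $k\to\infty$, and no linear classifier is correct on all rows of the limit.
\end{theorem}

For example, take $\Bin=2\Bout$. The linear limit fails whenever $L\le\Bout\le L^4/625$. On the other hand, the model is rigid, and $\theta=1/2$ in \eqref{eq:CH} gives $I\ge0.9(\sqrt2-1)^2\Bout/L$. So the untrained ReLU network succeeds on the same data as soon as $\Bout\ge7L$.

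\subsection{Discussion on our Assumptions}

\emph{Rigidity is generic.} Every two-class model is rigid. If the degrees $\sum_b\mu_{ab}$ are distinct, then $\rf(\pi)$ is always discrete, so the model is rigid. The harder case is that of equal degrees. There it suffices that, for each nonempty proper $J\subset[L]$, the $L$ numbers $\sum_{b\in J}\mu_{ab}$ are distinct. This holds for $B=\one\one^\top+vv^\top$ with a generic small $v\perp w$. Hence, within the linear space of equal-degree matrices, it fails only on finitely many hyperplanes. Note that this example has rank two for every $L$.

\emph{Resolvability allows any $B$ and $w$.} If the laws $\nu_a$ are linearly independent, then $\pi_1$ is already discrete. This includes Gaussians with distinct means at any fixed noise level, and hence the balanced multi-class model of \cite{WBF24} with fixed feature parameters. It includes Gaussian mixtures in which each class has a center of its own, such as the XOR model of \cite{BFJ23}. It also includes the case where the only feature is the label, revealed with a small constant probability. Different classes may even have the same feature law, as long as the graph separates them under refinement.

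The parameters $L$, $w$ and $B$ are fixed, and we do not track how the constants depend on them. The classifier uses these parameters, while the network uses them only through the size of $\omega$ and $m$. The upper bound on the width is needed only for a union bound in Theorem~\ref{thm:entry}.

\section{Reduction to Class Centers}\label{sec:reduction}

Let $Z\in\{0,1\}^{n\times L}$ be the class membership matrix, and let $\bar\mu=w^\top Bw$. Define
\[
R=\frac1tA-\frac1nZBZ^\top,\qquad M_n=\Big(\frac tdB-\one\one^\top\Big)\diag\Big(\frac{n_a}n\Big),
\]
and let $M=(B/\bar\mu-\one\one^\top)\diag(w)$. Then $\xi(u)=\norm{(RZ)(u)}$, and for every $Y$,
\begin{equation}\label{eq:split}
\tilde AY=ZM_n\bar Y+\frac tdRY .
\end{equation}
The matrix $M$ is self-adjoint for the inner product with weights $w$. Its rows satisfy $M(a)-M(a')=(\mu_a-\mu_{a'})/\bar\mu\ne0$ for $a\neq a'$.

\begin{proposition}\label{prop:graph}
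There is a constant $C_0$ such that, with high probability:
\begin{enumerate}
\item $\norm R\le C_0\delta$, and all degrees are at most $C_0t$;
\item $|d/t-\bar\mu|\le\delta$ and $\norm{M_n-M}\le C_0\delta$;
\item $1/C_0\le\norm{\tilde A}\le C_0$.
\end{enumerate}
\end{proposition}

Let $f_k(h)=m^{-1/2}\phi(hW_k+\beta_k^\top)$, applied to matrices row by row, and let $\tau_k=s_kt/d$. By \eqref{eq:split}, each representation is the sum of class centers and an error:
\begin{equation}\label{eq:centers}
H_{k+1}=ZU_{k+1}+E_{k+1},\qquad U_{k+1}=s_kM_n\bar F_k,\qquad E_{k+1}=\tau_kRf_k(H_k).
\end{equation}
If layer $k\ge1$ is $\Lambda$-bounded, then $f_k$ is $C$-Lipschitz and $\norm{f_k(0)}\le C$. It follows that $\norm{U_{k+1}}_F\le C$ and $\norm{E_{k+1}}_n\le C\delta$. We study the centers in Section~\ref{sec:partial} and the errors in Section~\ref{sec:exact}.

\section{Partial Classification}\label{sec:partial}

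We first show that the class means of $F_k$ stay linearly independent. Since the mean squared error is $O(\delta^2)$, this already implies that all but $O(n/\log n)$ rows of $F_k$ are closest to their own class mean. Full proofs are in Appendix~\ref{app:partial}.

\begin{proposition}\label{prop:sep}
In the setting of Theorem~\ref{thm:main}, there are constants $\Lambda,\gamma>0$ such that, with probability at least $1-o(1)-Ke^{-cm}$, every layer $k_1\le k<K$ is $\Lambda$-bounded and has $\lambda_{\min}(\bar F_k\bar F_k^\top)\ge\gamma$. In case (A), $k_1=5\log n/\log\log n$. In case (B), $k_1$ is a constant, and the layers before $k_1$ are also $\Lambda$-bounded.
\end{proposition}

We follow the Gram matrices $G_k=U_kU_k^\top$. For a positive semidefinite $L\times L$ matrix $G$, put
\[
\cK_\phi(G)=\E\big[\phi(z)\phi(z)^\top\big],\qquad z\sim\mathcal N(0,G+\one\one^\top).
\]
Up to a small error, $G_{k+1}$ is proportional to $M\cK_\phi(G_k)M^\top$. View $G$ as the Gram matrix of $L$ points, and let $\pi(G)$ be the partition that groups equal points. We do not need to know whether the recursion converges, because its action on partitions is explicit.

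\begin{lemma}\label{lem:kernel}
Let $\phi$ be $\relu$ or $\sgn$.
\begin{enumerate}
\item We have $\pi(M\cK_\phi(G)M^\top)=\rf(\pi(G))$. If $\pi(G)$ is discrete, then $\cK_\phi(G)$ is positive definite.
\item Let $0<\eps\le1$. If the points have norms at most $\rho$ and pairwise distances at least $\eps$, then $\lambda_{\min}(\cK_{\sgn}(G))\ge c(L,\rho)\,\eps$.
\end{enumerate}
\end{lemma}

In case (A), the identity $\relu(z)-\relu(-z)=z$ shows that the activation keeps a constant share of any linear signal, however weak. While noise dominates, the rescaling amplifies this signal by a power of $\log n$ per layer. Once the signal dominates, rigidity and compactness keep the centers apart. In case (B), refinement separates the centers after a constant number of layers. By the second part of the lemma, a layer turns distances of at least $\eps$ into distances of at least $c\sqrt\eps$, so the centers cannot drift back together.

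\section{Exact Classification}\label{sec:exact}

We now outline the proof of Theorem~\ref{thm:entry}; the details are in Appendix~\ref{app:exact}. A layer contracts the error in mean square, but it may multiply the largest error by a constant greater than one. Expansions over walks, as in \cite{WBF24,CLQH26}, rely on linearity. The usual leave-one-out argument also breaks down. Deleting a vertex moves the centers slightly, and nothing prevents this change from growing exponentially with the depth.

We therefore treat the centers as free parameters. Fix a constant $\Lambda'$. A \emph{schedule} is any sequence $(U_j,\tau_j,W_j,\beta_j)_{0\le j<T}$ with
\[
\norm{U_j}_F,\ |\tau_j|\le\Lambda',\qquad \norm{W_j},\ \norm{\beta_j}\le\Lambda'\sqrt m .
\]
We require $\tau_0=0$ unless $\phi$ and $X$ are as in the last part of Theorem~\ref{thm:entry}. A schedule defines
\begin{equation}\label{eq:schedule}
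Y_1=\tau_0Rf_0(X),\qquad Y_{j+1}=\tau_jRf_j(ZU_j+Y_j),\qquad y_j(u)=\norm{Y_j(u)} .
\end{equation}
With the centers held fixed, this recursion contracts the Frobenius norm of differences by a factor $C\delta$. So it forgets its starting point within $T$ steps, and the error of any deep network is close to the output of some schedule.

\begin{proposition}\label{prop:schedule}
With high probability, for all schedules and all $2\kappa+5\le j\le T$,
\[
\frac1tAy_j\le C\eta\,\one\qquad\text{and}\qquad y_j\le C(\xi+\eta\one).
\]
\end{proposition}

A fine net of schedules has $\exp(\operatorname{polylog}n)$ elements. The $O(\log n)$ edges at a single vertex cannot pay for such a union bound. We leave out a \emph{set} of polylogarithmically many vertices instead, whose edges can. This shows that each schedule has only polylogarithmically many bad vertices at each step. A constant number of further convolutions then dilutes their influence until no bad vertex remains.

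Given Theorem~\ref{thm:entry} and Proposition~\ref{prop:sep}, the estimate $\hat N(u)$ is within $o(t)$ of $N(u)$ for all vertices and all layers $k_0\le k<K$. Theorem~\ref{thm:main} then follows from a Chernoff bound.

\section{Analysis of the Linear Limit}\label{sec:linear}

An eigenvector $x$ of $\tilde A$ with a positive eigenvalue is a fixed point of a network of width one. By Theorem~\ref{thm:entry}, the leading eigenvector is therefore close to an affine function of the single number $\inner{N(u)}{\bar x}$. Since $L$ class means now lie on a line, two of them are close. Under the assumptions of Theorem~\ref{thm:linear}, the profiles in one of these two classes fluctuate enough to land on both sides of the other. No linear classifier can separate such classes. The proof is in Appendix~\ref{app:linear}.

\section{Conclusion and Future Work}

We proved that corrected convolution combined with a random nonlinearity preserves all the class information needed for optimal classification, for exponentially many layers. Several questions remain. We do not cover models that are not rigid when their features are pure noise, such as the balanced planted partition with three or more classes. There the network would have to break the symmetry among all classes from random fluctuations. It would also be useful to let $L$ grow, to treat the degree-normalized correction, and to remove the upper bound on the width.

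\begin{thebibliography}{99}
\small
\bibitem{AFWZ20} E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Annals of Statistics}, 2020.
\bibitem{AS15} E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. \emph{FOCS}, 2015.
\bibitem{BHX23} Z. Bao, Q. Han and X. Xu. A leave-one-out approach to approximate message passing. arXiv:2312.05911.
\bibitem{B26} A. Baranwal. The value of depth in message passing on sparse graphs: a Kesten--Stigum dichotomy. arXiv:2607.16676.
\bibitem{BFJ21} A. Baranwal, K. Fountoulakis and A. Jagannath. Graph convolution for semi-supervised classification: improved linear separability and out-of-distribution generalization. \emph{ICML}, 2021.
\bibitem{BFJ23} A. Baranwal, K. Fountoulakis and A. Jagannath. Effects of graph convolutions in multi-layer networks. \emph{ICLR}, 2023.
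\bibitem{CLQH26} Q. Chen, W. Li, M. Qin and J. Hou. A spectral theory of normalized corrected GNN propagation. arXiv:2606.23572.
\bibitem{DKBHL20} H. Daneshmand, J. Kohler, F. Bach, T. Hofmann and A. Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. \emph{NeurIPS}, 2020.
\bibitem{DSMM18} Y. Deshpande, S. Sen, A. Montanari and E. Mossel. Contextual stochastic block models. \emph{NeurIPS}, 2018.
\bibitem{ERHS24} B. Epping, A. Ren\'e, M. Helias and M. T. Schaub. Graph neural networks do not always oversmooth. \emph{NeurIPS}, 2024.
\bibitem{KTO18} T. Kawamoto, M. Tsubaki and T. Obuchi. Mean-field theory of graph neural networks in graph partitioning. \emph{NeurIPS}, 2018.
\bibitem{LR15} J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Annals of Statistics}, 2015.
\bibitem{LHW18} Q. Li, Z. Han and X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. \emph{AAAI}, 2018.
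\bibitem{Mor19} C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. \emph{AAAI}, 2019.
\bibitem{NMM21} Q. Nguyen, M. Mondelli and G. Mont\'ufar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. \emph{ICML}, 2021.
\bibitem{OS20} K. Oono and T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. \emph{ICLR}, 2020.
\bibitem{SWJS25} M. Scholkemper, X. Wu, A. Jadbabaie and M. T. Schaub. Residual connections and normalization can provably prevent oversmoothing in GNNs. \emph{ICLR}, 2025.
\bibitem{V18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WW24} H. Wang and Z. Wang. Optimal exact recovery in semi-supervised learning: a study of spectral methods and graph convolutional networks. \emph{ICML}, 2024.
\bibitem{WBF24} R. Wang, A. Baranwal and K. Fountoulakis. Analysis of corrected graph convolutions. arXiv:2405.13987.
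\bibitem{WCWJ23} X. Wu, Z. Chen, W. Wang and A. Jadbabaie. A non-asymptotic analysis of oversmoothing in graph neural networks. \emph{ICLR}, 2023.
\bibitem{XHLJ19} K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? \emph{ICLR}, 2019.
\bibitem{YP16} S.-Y. Yun and A. Proutiere. Optimal cluster recovery in the labeled stochastic block model. \emph{NeurIPS}, 2016.
\bibitem{ZA20} L. Zhao and L. Akoglu. PairNorm: tackling oversmoothing in GNNs. \emph{ICLR}, 2020.
\end{thebibliography}

\appendix

\section{Probability Background}

\begin{theorem}[{\cite[Theorem 5.2]{LR15}}]\label{thm:LR}
Let $A$ be the adjacency matrix of a graph on $n$ vertices with independent edges, each of probability at most $D/n$, where $D\ge c_0\log n$. Then $\norm{A-\E A}\le C(c_0)\sqrt D$ with probability at least $1-1/n$.
\end{theorem}

We also use three standard facts; see \cite{V18}. First, if $\Sigma$ is a sum of independent variables in $[0,1]$ and $x\ge\E\Sigma$, then
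\begin{equation}\label{eq:chernoff}
\Pr[\Sigma\ge x]\le(e\,\E\Sigma/x)^x .
\end{equation}
Second, a standard Gaussian matrix with at most $m$ rows and at most $m$ columns has norm at most $3\sqrt m$, except with probability $2e^{-cm}$. Third, a product of two subgaussian variables is subexponential. So by Bernstein's inequality, an average of $m$ independent such products is within any fixed $\zeta>0$ of its mean, except with probability $2e^{-cm}$. Here $c$ depends only on $\zeta$ and the subgaussian norms.

\section{Proofs in Section~\ref{sec:reduction}}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
The matrices $\E A$ and $\frac tnZBZ^\top$ differ only on the diagonal, by at most $1$. So Theorem~\ref{thm:LR} gives $\norm R\le C/\sqrt t\le C\delta$. The degree bound follows from \eqref{eq:chernoff} and a union bound. We have $\E d/t=\bar\mu+O(n^{-1/3})$ and $\operatorname{Var}(d/t)=O(1/(nt))$, so Chebyshev's inequality gives the second item. Finally, the symmetric matrix $\tilde A-\frac tdR$ has the same nonzero eigenvalues as $M_n$. Hence $\norm{\tilde A}$ tends to the spectral radius of $M$. This is positive, because $M$ is self-adjoint and nonzero.
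\end{proof}

From now on, deterministic estimates are made on the event of Proposition~\ref{prop:graph} and for large $n$.

\section{Proofs in Section~\ref{sec:partial}}\label{app:partial}

For a matrix $U$ with $L$ rows, let $\norm U_w^2=\sum_aw_a\norm{U(a)}^2$. Let $\tr_wG=\sum_aw_aG_{aa}$. The maps $\cK_{\relu}$ and $\cK_{\sgn}$ are continuous. To see this, write $z=(G+\one\one^\top)^{1/2}g$ with $g$ standard Gaussian, and use dominated convergence. Every $z_a$ has variance at least one, so it is almost surely nonzero.

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Let $G$ be the Gram matrix of $h_1,\dots,h_L$. Then
\[
x^\top\cK_\phi(G)x=\E\Big(\sum_ax_a\phi(\inner{h_a}g+\beta)\Big)^2
\]
for a standard Gaussian pair $(g,\beta)$. For almost every $g$, distinct points have distinct inner products with $g$. As a function of $\beta$, the sum then has one kink or jump for each block $J$ of $\pi(G)$, of size proportional to $\sum_{a\in J}x_a$. So the quadratic form vanishes exactly when $x$ sums to zero on every block. This gives positive definiteness when $\pi(G)$ is discrete. Taking $x^\top=M(a)-M(a')$ gives the formula for the partition.

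For the second part, let $P$ be the correlation matrix of $z$. For $a\ne b$,
\[
1-P_{ab}^2=\frac{\norm{h_a-h_b}^2+\norm{h_a}^2\norm{h_b}^2-\inner{h_a}{h_b}^2}{(1+\norm{h_a}^2)(1+\norm{h_b}^2)}\ge\frac{\eps^2}{(1+\rho^2)^2}.
\]
By the arcsine formula for Gaussian signs,
\[
\cK_{\sgn}(G)=\sum_{j\ge0}\alpha_jP^{\circ(2j+1)},\qquad \alpha_j=\frac2\pi\binom{2j}j\frac{4^{-j}}{2j+1}\ge\frac c{(j+1)^{3/2}},
\]
where the powers are entrywise. Each power is positive semidefinite by the Schur product theorem. For $j\ge(1+\rho^2)^2\log(2L)/\eps^2$, its diagonal entries are $1$ and its other entries are at most $1/(2L)$ in absolute value. Its least eigenvalue is then at least $1/2$. The sum of $\alpha_j$ over these $j$ is at least $c(L,\rho)\eps$.
\end{proof}

\subsection{Good Layers}

In case (A), let $v_0$ be a unit eigenvector of $\tilde A$ whose eigenvalue has the largest modulus. Let $\varphi_1,\dots,\varphi_p$ be $w$-orthonormal eigenvectors of $M$ that span its range, with eigenvalues $\lambda_1,\dots,\lambda_p\neq0$. For $1\le i\le p$, define $v_i\in\R^n$ by $v_i(u)=w_a\varphi_i(a)/n_a$ for $u\in\cC_a$. Thus $v_i^\top Y=\varphi_i^\top\diag(w)\bar Y$. With high probability,
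\begin{equation}\label{eq:start}
\norm X_n\le C\qquad\text{and}\qquad\norm{v_0^\top X}\ge n^{-1/2}.
\end{equation}
The second bound holds because, given the graph, each coordinate of $v_0^\top X$ is Gaussian with variance $\sigma^2$. We assume \eqref{eq:start} in case (A).

Let $\zeta>0$ be a constant, to be chosen later. Put $\Gamma_k=\bar F_k\bar F_k^\top$, and let $\E_k$ denote expectation over $W_k,\beta_k$ alone. Layer $k$ is \emph{good} if
\begin{itemize}
\item[(G1)] $\norm{W_k},\norm{\beta_k}\le3\sqrt m$;
\item[(G2)] $\norm{\Gamma_k-\E_k\Gamma_k}\le\zeta$;
\item[(G3)] in case (A), $\norm{v_i^\top F_k}\ge\norm{v_i^\top H_k}/8$ for $0\le i\le p$.
\end{itemize}

\begin{lemma}
There are $c,m_*>0$, depending on $\zeta$, such that for $m\ge m_*$, given the data and the earlier layers, layer $k$ is good with probability at least $1-e^{-cm}$.
\end{lemma}

\begin{proof}
Property (G1) is the Gaussian norm bound. The columns of $\sqrt m\,\bar F_k$ are independent copies of the vector with entries
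\begin{equation}\label{eq:psi}
\psi_a=\frac1{n_a}\sum_{u\in\cC_a}\phi(\inner{H_k(u)}g+\beta).
\end{equation}
In case (B), $|\psi_a|\le1$. In case (A), the triangle inequality bounds the subgaussian norm of $\psi_a$ by $C(1+\norm{H_k}_n)\le C$. So Bernstein's inequality gives (G2).

For (G3), fix $v=v_i$ and let $z=H_kg+\beta\one$. The variable $v^\top z=v^\top\phi(z)-v^\top\phi(-z)$ is a centered Gaussian with variance at least $\norm{v^\top H_k}^2$. Its modulus is at least $\norm{v^\top H_k}/2$ with probability at least $0.6$. Since $z$ and $-z$ have the same law, $|v^\top\phi(z)|\ge\norm{v^\top H_k}/4$ with probability at least $0.3$. Except with probability $e^{-cm}$, this happens in at least a quarter of the columns, which gives (G3).
\end{proof}

So all layers $k<K$ are good, except with probability $Ke^{-cm}$. We assume this below and consider only these layers. Then $\norm{F_k}_n\le C$, and \eqref{eq:split} gives
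\begin{equation}\label{eq:scale}
s_k^{-1}=\norm{M\bar F_k}_w+O(\delta),\qquad\norm{M\bar F_k}_w^2=\tr_w(M\Gamma_kM^\top).
\end{equation}
If $s_k$ is at most a constant, then $\norm{E_{k+1}}_n=O(\delta)$, and uniformly in $k$,
\begin{equation}\label{eq:gram}
\begin{gathered}
G_{k+1}=s_k^2M\Gamma_kM^\top+o(1),\qquad\tr_wG_{k+1}=1+o(1),\\
\norm{\Gamma_{k+1}-\cK_\phi(G_{k+1})}\le\zeta+o(1).
\end{gathered}
\end{equation}
The first two relations follow from \eqref{eq:centers}. The third follows from (G2), because replacing $H_{k+1}$ by $ZU_{k+1}$ changes each variable \eqref{eq:psi} by $O(\delta)$ in $L^2$.

\subsection{Proof of Proposition~\ref{prop:sep} in Case (A)}

\emph{Step 1: the signal overtakes the noise.} By (G3),
\[
\norm{v_0^\top H_{k+1}}=s_k\norm{\tilde A}\,\norm{v_0^\top F_k}\ge\frac{s_k}{8C_0}\norm{v_0^\top H_k}.
\]
The left side is at most $\sqrt n$. If $s_0,\dots,s_{k-1}$ all exceed $\delta^{-1/2}=(\log n)^{1/4}$, then \eqref{eq:start} gives $(\delta^{-1/2}/(8C_0))^k\le n$. Hence $s_{k'}\le\delta^{-1/2}$ for some $k'\le(4+o(1))\log n/\log\log n$.

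\emph{Step 2: the scale stays bounded.} Suppose $s_k\le\delta^{-1/2}$, and put $U=s_kM\bar F_k$. By \eqref{eq:split} and Proposition~\ref{prop:graph}, $\norm{H_{k+1}-ZU}_n=O(\delta^{1/2})$. So $\norm U_w=1+o(1)$. The columns of $U$ lie in the range of $M$, and therefore
\[
\sum_{i=1}^p\norm{v_i^\top H_{k+1}}^2=\norm U_w^2+o(1)=1+o(1).
\]
Some $i\ge1$ thus has $\norm{v_i^\top H_{k+1}}\ge1/(2\sqrt L)$. By (G3),
\[
\norm{M\bar F_{k+1}}_w\ge|\lambda_i|\,\norm{v_i^\top F_{k+1}}\ge|\lambda_i|/(16\sqrt L).
\]
By \eqref{eq:scale}, $s_{k+1}\le\Lambda$ for a constant $\Lambda\ge3$ that does not depend on $\zeta$. By induction, all layers $k>k'$ are $\Lambda$-bounded.

\emph{Step 3: the centers separate.} By rigidity, there is $j_0$ such that $\rf^{j_0}(\pi)$ is a discrete or trivial fixed point of $\rf$ for every $\pi$. Consider positive semidefinite matrices $Q_0,\dots,Q_{j_0+1}$ and numbers $\varsigma_j\in[0,\Lambda]$ with
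\begin{equation}\label{eq:orbit}
\tr_wQ_j=1,\qquad Q_{j+1}=\varsigma_j^2M\cK_\phi(Q_j)M^\top .
\end{equation}
All $\varsigma_j$ are positive, so $\pi(Q_{j+1})=\rf(\pi(Q_j))$ by Lemma~\ref{lem:kernel}. Suppose that $\pi(Q_{j_0})$ is trivial. Then $\rf$ fixes the trivial partition, so all degrees $\sum_b\mu_{ab}$ equal $\bar\mu$, and $M\one=0$. Also $\cK_\phi(Q_{j_0})$ is a multiple of $\one\one^\top$. This forces $Q_{j_0+1}=0$, a contradiction. So $\pi(Q_{j_0})$ and $\pi(Q_{j_0+1})$ are discrete, and $\cK_\phi(Q_{j_0+1})$ is positive definite.

It follows that there is $\gamma>0$ with the following property: if \eqref{eq:orbit} holds up to errors of size $\gamma$, then $\lambda_{\min}(\cK_\phi(Q_{j_0+1}))\ge2\gamma$. Otherwise, counterexamples with $\gamma\to0$ would have a convergent subsequence. Its limit would solve \eqref{eq:orbit} with $\cK_\phi(Q_{j_0+1})$ singular.

Choose $\zeta<\gamma/2$ so small that $\Lambda^2\norm M^2\zeta<\gamma/2$. By \eqref{eq:gram}, any $j_0+2$ consecutive matrices $G_k$ with indices at least $k'+2$ satisfy \eqref{eq:orbit} up to errors of size $\gamma$. Hence $\lambda_{\min}(\Gamma_k)\ge\gamma$ for all $k\ge k'+j_0+3$. \qed

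\subsection{Proof of Proposition~\ref{prop:sep} in Case (B)}

A Gaussian $z$ of variance at least one has $\E|\tanh(\omega z)-\sgn z|=O(1/\omega)$. So $\norm{\cK_\phi(G)-\cK_{\sgn}(G)}=O(1/\omega)$ uniformly in $G$.

\emph{Step 1: separated centers stay separated.} Suppose that $s_{k-1}$ is at most a constant, and that the rows of $U_k$ are at distance at least $\eps$ from each other, where $\eps\in(0,1]$ is fixed. By \eqref{eq:gram}, their norms are at most $\rho=2/\sqrt{\min_aw_a}$. If $\zeta$ and $1/\omega$ are small enough in terms of $\eps$, then Lemma~\ref{lem:kernel} and \eqref{eq:gram} give $\lambda_{\min}(\Gamma_k)\ge c_1\eps$. By \eqref{eq:scale}, $s_k\le C/\sqrt\eps$. Also $s_k\ge1/C_0$, because $\norm{F_k}_n\le1$. So for $a\ne a'$,
\[
\norm{U_{k+1}(a)-U_{k+1}(a')}=s_k\norm{(M_n(a)-M_n(a'))\bar F_k}\ge c_2\sqrt\eps .
\]
The constants $c_1,c_2$ depend only on $B$ and $w$. If $\eps\le c_2^2$, then the hypothesis holds again at $k+1$, and hence at all later layers.

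\emph{Step 2: the centers become separated.} Let $\Gamma_0^*$ be the Gram matrix, in Gaussian $L^2$, of the functions
\[
(g,\beta)\mapsto\int\sgn(\inner xg+\beta)\,d\nu_a(x),\qquad a\in[L].
\]
Each entry of $\E_0\Gamma_0$ is an average of a bounded kernel over pairs of feature vectors. By Chebyshev's inequality and (G2), with high probability
\[
\norm{\Gamma_0-\Gamma_0^*}\le\zeta+O(1/\omega)+o(1).
\]

We claim that $\alpha^\top\Gamma_0^*\alpha=0$ exactly when the signed measure $\sum_a\alpha_a\nu_a$ is zero. If the form vanishes, then for almost every $g$, the projection of this measure on $g$ integrates $\sgn(\cdot+\beta)$ to zero for almost all $\beta$. Such a projection is zero. So the Fourier transform of the measure vanishes almost everywhere, and the measure is zero. The converse is clear. It follows that $\pi(M\Gamma_0^*M^\top)=\pi_1$.

Let $\pi_j=\rf^{j-1}(\pi_1)$, and choose $k_1$ with $\pi_{k_1}$ discrete. No $\pi_j$ is trivial. Indeed, classes in one block of $\pi_j$ have equal degrees, so a trivial $\pi_j$ would make all later partitions trivial. By Lemma~\ref{lem:kernel}, the recursion
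\[
G^*_{j+1}=\frac{M\Gamma_j^*M^\top}{\tr_w(M\Gamma_j^*M^\top)},\qquad\Gamma_{j+1}^*=\cK_{\sgn}(G^*_{j+1})
\]
therefore has positive denominators, and $\pi(G_j^*)=\pi_j$. Choose $\eps\le\min(1,c_2^2)$ so that the points of $G^*_{k_1}$ are at distance at least $2\eps$ from each other. This choice does not depend on $\omega$ or $\zeta$.

The recursion is continuous along its first $k_1$ steps. By \eqref{eq:scale} and \eqref{eq:gram}, the matrices $\Gamma_j$ and $G_j$ follow it with errors $O(\zeta+1/\omega)+o(1)$ per step. So for small enough $\zeta$ and $1/\omega$, the scales $s_0,\dots,s_{k_1-1}$ are at most a constant, and the rows of $U_{k_1}$ are at distance at least $\eps$ from each other. Step 1 completes the proof. \qed

\section{Proofs in Section~\ref{sec:exact}}\label{app:exact}

Write $A_t=A/t$. Its row and column sums are at most $C_0$, so $\xi\le C\one$. Since $A_t=R+\frac1nZBZ^\top$, every vector $x$ satisfies
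\begin{equation}\label{eq:spread}
\norm{A_tx}\le C_0\delta\norm x+C\norm x_1/\sqrt n,\qquad\norm{A_tx}_1\le C_0\norm x_1 .
\end{equation}
For a set $S$ of vertices, let $R^S$ be $R$ with the rows and columns in $S$ replaced by zeros. Then $\norm{R^S}\le\norm R$, and $R^S$ is independent of the edges that meet $S$.

\begin{lemma}\label{lem:set}
Fix a constant $C_1$ and a set $S$. Let $x\in[0,1]^n$ be a random vector that vanishes on $S$ and is independent of the edges that meet $S$. For large $n$,
\[
\Pr\Big[\norm x_1\le C_1\delta n\ \text{ and }\ \one_S^\top A_tx>\eta|S|\Big]\le n^{-|S|/(3\eta)} .
\]
\end{lemma}

\begin{proof}
Condition on an $x$ with $\norm x_1\le C_1\delta n$. Then $\one_S^\top Ax=\sum_{u\in S,\,v\notin S}A_{uv}x_v$ is a sum of independent variables in $[0,1]$, with mean at most $C\delta t|S|$. By \eqref{eq:chernoff}, the probability is at most $(C\delta/\eta)^{\eta t|S|}$. Now use $t\ge\log n$ and $\log(\eta/(C\delta))\ge\frac13\log\log n=1/(3\eta^2)$.
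\end{proof}

\subsection{Proof of Proposition~\ref{prop:schedule}}

If schedules with $\tau_0\ne0$ are allowed, we condition on $X$. The rows of $f_0(X)$ then have norm at most $\sup|\phi|$. Put
\[
q=\lceil\log^{2\kappa+2}n\rceil,\qquad r=2\kappa+3 .
\]

\emph{Step 1: deterministic bounds.} Each $f_j$ is $C$-Lipschitz and has $\norm{f_j(0)}\le C$. So $\norm{Y_{j+1}}_n\le C\delta(1+\norm{Y_j}_n)$, and by induction
\begin{equation}\label{eq:L2}
\norm{Y_j}_n\le C\delta\qquad\text{for all }j .
\end{equation}
Write
\[
Y_{j+1}=\tau_jRZf_j(U_j)+\tau_jR\big(f_j(ZU_j+Y_j)-f_j(ZU_j)\big),
\]
and note that $|R_{uv}|\le(A_t)_{uv}+C/n$. With $z_j=A_ty_j$, this and \eqref{eq:L2} give
\begin{equation}\label{eq:point}
y_1\le C\one,\qquad y_{j+1}\le C(\xi+z_j+\delta\one).
\end{equation}

\emph{Step 2: unusual vertices are rare in every neighborhood.} For a vertex $u$, define $x(v)=\min\{\norm{(R^{\{u\}}Z)(v)},1\}$. Then $\norm x_1\le n\norm{R^{\{u\}}Z}_n\le C_0\delta n$. For $v\ne u$ we have $|R_{vu}|\le1/t$, so $\xi(v)\le Cx(v)+1/t$. Apply Lemma~\ref{lem:set} with $S=\{u\}$, and take a union bound over $u$. With high probability, $A_t\xi\le C\eta\one$. Multiplying \eqref{eq:point} by $A_t$ then gives
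\begin{equation}\label{eq:z}
z_{j+1}\le C(\eta\one+A_tz_j).
\end{equation}

\emph{Step 3: a net.} A schedule has at most $CTm^2$ real parameters, each of size at most $C\sqrt m$. So there is a deterministic set of at most $n^{CTm^2}\le n^q$ schedules that approximates every schedule to within $n^{-3}$ in each parameter. Let $Y_j$ and $Y_j'$ come from two schedules that are this close. By \eqref{eq:L2} and $\norm X_n\le\sqrt n$,
\[
\norm{Y_1-Y_1'}_n\le n^{-2},\qquad\norm{Y_{j+1}-Y'_{j+1}}_n\le C\delta\norm{Y_j-Y_j'}_n+n^{-2}.
\]
Hence $\norm{Y_j-Y_j'}_F\le1/n$ for all $j$. It suffices to prove the proposition for schedules in the net.

\emph{Step 4: leaving out a set.} Take a schedule in the net and a set $S$ of $q$ vertices. Define $Y_j^S$ and $y_j^S$ by \eqref{eq:schedule} with $R^S$ in place of $R$, and let $x_j^S=\min\{y_j^S,\one\}$. This vector vanishes on $S$ and is independent of the edges that meet $S$. The proof of \eqref{eq:L2} shows that $\norm{x_j^S}_1\le C\delta n$ whenever $\norm R\le C_0\delta$. There are at most $Tn^{2q}$ choices of the schedule, $S$ and $j$. By Lemma~\ref{lem:set}, with high probability all of them satisfy
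\begin{equation}\label{eq:union}
\one_S^\top A_tx_j^S\le\eta q .
\end{equation}

The rest of the proof is deterministic. Fix a schedule in the net, and let
\[
y_*=1+\max_{j\le T}\max_uy_j(u).
\]
On $S$, the matrix $Y_{j+1}-Y_{j+1}^S$ equals $Y_{j+1}$, so these rows have Frobenius norm at most $\sqrt q\,y_*$. On the complement $S^c$, it equals
\[
\tau_jR_{S^c,S^c}\big(f_j(ZU_j+Y_j)-f_j(ZU_j+Y_j^S)\big)_{S^c}+\tau_jR_{S^c,S}\,f_j(ZU_j+Y_j)_S .
\]
Therefore
\[
\norm{Y_{j+1}-Y_{j+1}^S}_F\le C\delta\norm{Y_j-Y_j^S}_F+(1+C\delta)\sqrt q\,y_* .
\]
The same bound holds for $Y_1-Y_1^S$ without the first term. So $\norm{y_j-y_j^S}\le2\sqrt q\,y_*$ for all $j$.

Next, $y_j\le y_*x_j^S+|y_j-y_j^S|$ entrywise, as one checks separately where $y_j^S\le1$ and where $y_j^S>1$. By \eqref{eq:spread}, $\norm{A_t\one_S}\le C\delta\sqrt q$. Together with \eqref{eq:union} and the Cauchy--Schwarz inequality, this gives
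\[
\one_S^\top z_j\le y_*\eta q+C\delta q\,y_*\le2\eta q\,y_* .
\]
Since $S$ was arbitrary, the set $S_j=\{u:z_j(u)>2\eta y_*\}$ has fewer than $q$ elements. Also $z_j\le C_0y_*\one$. Thus
\begin{equation}\label{eq:few}
z_j\le Cy_*(\eta\one+\one_{S_j}),\qquad|S_j|<q .
\end{equation}

\emph{Step 5: diluting the bad vertices.} Start from \eqref{eq:few} and apply \eqref{eq:z} $r$ times. As $r$ is a constant,
\[
z_{j+r}\le Cy_*\big(\eta\one+A_t^r\one_{S_j}\big).
\]
By \eqref{eq:spread} and the choice of $r$,
\[
\norm{A_t^r\one_{S_j}}_\infty\le\norm{A_t^r\one_{S_j}}\le C\delta^r\sqrt q+Cq/\sqrt n\le C\delta .
\]
So $z_j\le C\eta y_*\one$ for $r<j\le T$.

It remains to bound $y_*$. Iterating \eqref{eq:point} a constant number of times gives $y_j\le C\one$ for $j\le r+1$. For larger $j$, \eqref{eq:point} and the bound on $z_{j-1}$ give $y_j\le(C+C\eta y_*)\one$. Hence $y_*\le C+C\eta y_*$, and so $y_*\le C$. We conclude that $z_j\le C\eta\one$ for $j\ge r+1$. By \eqref{eq:point}, $y_j\le C(\xi+\eta\one)$ for $j\ge r+2=2\kappa+5$. \qed

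\subsection{Proof of Theorem~\ref{thm:entry}}

Suppose that $k>T$ and that layers $k-T,\dots,k$ are $\Lambda$-bounded. Form a schedule whose entry $0$ is zero, and whose entry $j$ consists of the network's values of $U,\tau,W,\beta$ at index $k-T+j$, for $1\le j<T$. By the bounds after \eqref{eq:centers}, this is a schedule for a suitable constant $\Lambda'$. By \eqref{eq:centers}, the matrices $E_{k-T+j}$ satisfy the same recursion as the $Y_j$. They start from a matrix with $\norm{E_{k-T+1}}_n\le C\delta$ instead of $Y_1=0$. Hence
\[
\norm{E_k-Y_T}_F\le(C\delta)^T\sqrt n\le1/n .
\]
In the setting of the last part of the theorem, use the network's values at indices $0,\dots,k-1$, with $U_0=0$, and pad with zeros. Then $E_k=Y_k$.

In both cases, Proposition~\ref{prop:schedule} shows that $e(u)=\norm{E_k(u)}$ satisfies $A_te\le C\eta\one$ and $e\le C(\xi+\eta\one)$. For $v\in\cC_a$ we have $\norm{F_k(v)-f_k(U_k(a))}\le Ce(v)$. Averaging over $\cC_a$ gives $\norm{\bar F_k(a)-f_k(U_k(a))}\le C\delta$. Therefore $\norm{F_k(v)-\bar F_k(a)}\le C(e(v)+\delta)$, which proves \eqref{eq:nbr} and \eqref{eq:self}. \qed

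\subsection{Proof of Theorem~\ref{thm:main}}

We work on the events of Proposition~\ref{prop:sep} and Theorem~\ref{thm:entry}. In case (A), $k_0\ge k_1+T$. In case (B), take $k_0\ge\max\{k_1,2\kappa+5\}$, and note that $\norm X_n\le\sqrt n$ with high probability by Markov's inequality. So \eqref{eq:nbr} and \eqref{eq:self} hold for all $k_0\le k<K$.

Since $\norm\xi_n=\norm{RZ}_n\le C_0\delta$, only $o(n)$ vertices have $\xi(u)>\eta$. With high probability, none of the labeled vertices is among them. Then \eqref{eq:self} gives $\norm{\Phi_k-\bar F_k}\le C\eta$ for all these $k$. By Proposition~\ref{prop:sep}, $\Phi_k$ has rank $L$ and $\norm{\Phi_k^+}\le C$. By definition, $\hat N(u)=(AF_k)(u)\,\Phi_k^+$. Hence, by \eqref{eq:nbr} and the degree bound,
\[
\norm{\hat N(u)-N(u)}\le C\norm{(AF_k)(u)-N(u)\Phi_k}\le C\eta t
\]
for all $u$ and all $k_0\le k<K$.

Let $\mathcal L_a(u)=\sum_b(N_b(u)\log\mu_{ab}-t\mu_{ab})$. If $u\in\cC_a$ is misclassified at any of these layers, then
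\begin{equation}\label{eq:bad}
\mathcal L_{a'}(u)-\mathcal L_a(u)\ge-C\eta t\qquad\text{for some }a'\ne a .
\end{equation}
This event depends only on the graph. The counts $N_b(u)$ are independent binomials with means $(\mu_{ab}+o(1))t$. A binomial variable $N$ satisfies $\E x^N\le e^{(x-1)\E N}$ for $x>0$. So for $\theta\in[0,1]$,
\[
\E\,e^{\theta(\mathcal L_{a'}(u)-\mathcal L_a(u))}\le\exp\Big(t\sum_b\big(\mu_{ab}^{1-\theta}\mu_{a'b}^\theta-(1-\theta)\mu_{ab}-\theta\mu_{a'b}\big)+o(t)\Big).
\]
With the best $\theta$ for each $a'$, this shows that \eqref{eq:bad} has probability at most $e^{-(I-o(1))t}$. By Markov's inequality, with probability at least $1-1/t$ the number of vertices satisfying \eqref{eq:bad} is at most $t$ times its mean. This is at most $ne^{-(I-o(1))t}$. \qed

\subsection{Optimality of the Exponent}

The following argument is that of Abbe and Sandon \cite{AS15}. We include it to show that features with fixed laws do not change the exponent.

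\begin{lemma}\label{lem:lower}
Let $t=\log n$, and draw the labels independently from $w$. Let the features be independent given the labels, with fixed laws $\nu_a$, no two of which are mutually singular. Any rule that guesses $\ell(u)$ from the graph, the features and all other labels errs with probability at least $n^{-I-o(1)}$.
\end{lemma}

\begin{proof}
Condition on the other labels. With high probability, their class sizes are $w_an+O(n^{2/3})$. The pair $(N(u),X(u))$ is then a sufficient statistic for $\ell(u)$. Let $a,a',\theta$ attain \eqref{eq:CH}, and put $x_b=\mu_{ab}^{1-\theta}\mu_{a'b}^\theta$. The maximizer $\theta$ lies in $(0,1)$, so
\[
\sum_b(\mu_{a'b}-\mu_{ab})=\sum_bx_b\log(\mu_{a'b}/\mu_{ab}).
\]
It follows that $\sum_b\big(x_b\log(x_b/\mu_{ab})-x_b+\mu_{ab}\big)=I$, and likewise with $a'$ in place of $a$. By Stirling's formula, the event $N(u)=\lfloor tx\rfloor$ has probability $n^{-I+o(1)}$ under both labels. So the error probability is at least $\min(w_a,w_{a'})\,n^{-I-o(1)}\,(1-d_{\mathrm{TV}}(\nu_a,\nu_{a'}))$.
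\end{proof}

\section{Proofs in Section~\ref{sec:linear}}\label{app:linear}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{The limit.} Here $M$ is similar to a positive multiple of
\[
\diag(w)-\norm w^2\sqrt w\sqrt w^{\,\top},
\]
where the square root is entrywise. By strict interlacing, this matrix has one eigenvalue between each two consecutive values of $w_a$. The remaining eigenvalue lies in $[-0.2/L,\min_aw_a)$. So the eigenvalue of $M$ of largest modulus is unique, simple and positive. By \eqref{eq:split} and Weyl's inequality, the same holds for $\tilde A$, with an eigenvalue $\lambda\ge c$. Let $x$ be its eigenvector, with $\norm x_n=1$. Almost surely $x^\top X\ne0$. So the limit exists and equals $xe^\top$ for a unit vector $e$.

\emph{Two close classes.} Apply Theorem~\ref{thm:entry} with $m=1$, $\phi(z)=z$, $W_k=1$, $\beta_k=0$ and input $x$. Then $H_k=F_k=x$ and $s_k=1/\lambda$ for all $k$. Uniformly in $u$,
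\begin{equation}\label{eq:eig}
(A_tx)(u)=\inner{N(u)/t}{\bar x}+o(1).
\end{equation}
Moreover, $x(u)$ is an increasing affine function of $(A_tx)(u)$, and $\norm{\bar x}_w=1+o(1)$ by \eqref{eq:centers}. Thus $\sum_a(w_a\bar x_a)^2\le1.2/L$, and at least $0.7L$ of the numbers $w_a\bar x_a$ lie in $[-2/L,2/L]$. Two of them, with indices $a\neq a'$, differ by at most $4/(L(0.7L-1))\le12/L^2$. Therefore
\begin{equation}\label{eq:close}
|\inner{\mu_a-\mu_{a'}}{\bar x}|=(\Bin-\Bout)\,|w_a\bar x_a-w_{a'}\bar x_{a'}|\le\tfrac{12}{25}\sqrt{\Bout}.
\end{equation}

\emph{The range of the profiles.} For each class $i$, consider the ellipsoid
\[
\mathcal E_i=\Big\{y\in\R^L:\ \sum_b(y_b-\mu_{ib})^2/\mu_{ib}\le1/4\Big\}.
\]
It lies in the positive orthant, since $\mu_{ib}\ge0.9$. We claim that, with high probability, every point of $\mathcal E_i$ is within $o(1)$ of $N(u)/t$ for some $u\in\cC_i$. By compactness, it suffices to treat a fixed point $y$. Take a set $V'$ of $\lfloor n/\log^3n\rfloor$ vertices of $\cC_i$. Their profiles, counting only neighbors outside $V'$, are independent. By Stirling's formula, each equals $\lfloor ty\rfloor$ with probability $n^{-h+o(1)}$, where
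\[
h=\sum_b\big(y_b\log(y_b/\mu_{ib})-y_b+\mu_{ib}\big)\le\sum_b(y_b-\mu_{ib})^2/\mu_{ib}\le1/4 .
\]
So with high probability some vertex of $V'$ has this profile. The first such vertex has no neighbor inside $V'$ with probability $1-O(\log^{-2}n)$. This proves the claim.

\emph{Conclusion.} On $\mathcal E_a$, the function $\inner\cdot{\bar x}$ ranges over an interval with center $\inner{\mu_a}{\bar x}$ and half-length
\[
\frac12\Big(\sum_b\mu_{ab}\bar x_b^2\Big)^{1/2}\ge\Big(\frac12-o(1)\Big)\sqrt{\Bout}.
\]
By the claim, some $v\in\cC_{a'}$ has $N(v)/t=\mu_{a'}+o(1)$. By the claim again, together with \eqref{eq:eig} and \eqref{eq:close}, there are $u,u'\in\cC_a$ with $x(u)<x(v)<x(u')$. The decision regions of a linear classifier are convex, so it errs on one of $u$, $v$ and $u'$.
\end{proof}

\end{document}
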